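# THE EXTENDED SUM OF MONOTONE OPERATORS IS NOT LOCAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variational sum of two maximal monotone operators in a reflexive Banach space is determined on an open set by the restrictions of the operators to that set. We show that this fails for the extended sum of Revalski and Théra, already in the plane. If the tolerance $\varepsilon$ in the underlying enlargement is replaced by $\varepsilon\,\omega(\|y-x\|)$, with $\omega\ge1$ nondecreasing, the resulting sum is local in every reflexive space exactly when $\omega$ grows at least linearly. All such $\omega$ give the same sum. It lies between the extended and the variational sums, and it can be maximal when the extended sum is not. For fixed convex functions $f,g$ on $\mathbf R^{n+2}$, we show that changing $\partial f$ away from $\operatorname{dom}g$ can reduce the domain of the extended sum to any closed subset of $\operatorname{dom}g$. Finally, the extended sums with a nonnegative self-adjoint operator are unaffected by distant changes of it if and only if it is bounded or $0$ is outside its essential spectrum.

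**Keywords:** monotone operators, extended sum, variational sum, enlargements, locality, essential spectrum

**AMS subject classification:** 47H05, 47B25, 52A41

## 1 Introduction

Revalski and Théra [12] compared two substitutes for the pointwise sum of maximal monotone operators. One is the *variational sum* of Attouch, Baillon and Théra [1], a limit of sums of Yosida regularizations. The other is the *extended sum* [13], built from the $\varepsilon$-enlargements studied in [2] and modelled on the formula of Hiriart-Urruty and Phelps [8]. They proved that in reflexive spaces the variational sum, when maximal, contains the extended sum, and that the two agree for subdifferentials of convex functions with intersecting domains.

García [5] later removed the maximality assumption from the inclusion. García and Lassonde [6] showed that the variational sum is representable by a convex function, so it even contains the smallest representable extension of the extended sum. The two sums are known to differ for a pair of unbounded skew linear operators ([7], Example 3.11; [5], Example 3.13), but there the difference disappears on closing the graph.

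After Definition 4.5 of [12] the two notions are contrasted: the variational sum at $x$ involves points near $x$, whereas the extended sum uses the enlargements at $x$ alone. This suggests asking on which part of the operators each sum really depends, and whether the results of [12] hold under local hypotheses. It turns out that the variational sum is local and the extended sum is not. We have not found this question treated in the literature. The purpose of this article is to measure the failure and to find its exact remedy.

After the preliminaries of Section 2, we introduce in Section 3 a *localized sum*. It is the only local sum that agrees with the extended sum for operators with bounded domains, and it is contained in the variational sum. Section 4 shows that this strictly improves the inclusions of [12, 5, 6], that a tolerance of linear growth is necessary for locality, and that no tolerance of product form can give more. In Section 5 we show that the formula for the extended sum of subdifferentials has no local version. Section 6 determines the nonnegative self-adjoint operators for which distant changes matter. In particular, one change of $-\Delta$ outside a ball of $L^2(\mathbf R^d)$ reduces its extended sum with every nonnegative locally integrable potential to the pointwise sum on that ball.

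## 2 Some preliminaries

As in [12], $X$ is a real reflexive Banach space whose norm and dual norm are locally uniformly rotund and Fréchet differentiable away from the origin. The duality mapping $J:X\to X^*$ is then a norm-continuous bijection. Operators are identified with their graphs, and "$A=A'$ on $U$" means that $Ax=A'x$ for all $x\in U$. We write $N_K$ for the normal cone operator of a closed convex set $K$, and $\mathbb B$ for a closed unit ball.

We use three results of Rockafellar [14, 15] on maximal monotone operators $A,B:X\rightrightarrows X^*$:

- $A+J(\cdot-x)$ is surjective for each $x\in X$;
- $A+B$ is maximal if $\operatorname{Dom}A$ meets the interior of $\operatorname{Dom}B$;
- $\overline{\operatorname{Dom}A}$ is convex.

For $\lambda\ge0$ the Yosida regularization $A_\lambda$ is defined by
$$a^*\in A_\lambda z\iff a^*\in A(z-\lambda J^{-1}a^*).\tag{2.1}$$
For $\lambda>0$ it is single-valued, everywhere defined and maximal monotone. One has $x^*\in(A+_vB)(x)$ if, whenever $\lambda_n,\mu_n\ge0$ tend to zero and $\lambda_n+\mu_n>0$, there are $(z_n,z_n^*)\in A_{\lambda_n}+B_{\mu_n}$ converging strongly to $(x,x^*)$. This variational sum is monotone ([12], Proposition 4.6).

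The $\varepsilon$-enlargement and the extended sum are
$$A^\varepsilon x=\{u\in X^*:\langle y-x,y^*-u\rangle\ge-\varepsilon\ \text{ for all }(y,y^*)\in A\},$$
$$(A+_{\rm ext}B)(x)=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}.$$

**Theorem 2.1** ([12], Theorem 5.1 and Corollary 5.2) *If $f,g$ are proper lower semicontinuous convex functions on $X$ and $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$, then $\partial f+_{\rm ext}\partial g=\partial f+_v\partial g=\partial(f+g)$.*

The next two lemmas are standard; for the second see [4]. We include their short proofs.

**Lemma 2.2** *Let $A$ be maximal monotone, $z_n\to x$, $0\le\lambda_n\to0$ and $a_n^*\in A_{\lambda_n}z_n$. Then $\limsup\lambda_n\|a_n^*\|\le\operatorname{dist}(x,\operatorname{Dom}A)$.*

**Proof:** Put $s_n=\lambda_n\|a_n^*\|$ and take $(w,w^*)\in A$. By (2.1) and monotonicity,
$$s_n^2\le s_n\|z_n-w\|+\lambda_n\|w^*\|\,(\|z_n-w\|+s_n).$$
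Hence $\limsup s_n\le\|x-w\|$. ■

**Lemma 2.3** *Let $T$ be maximal monotone and let $U$ be an open convex set meeting $\operatorname{Dom}T$. Every monotone operator $A$ containing $T\cap(U\times X^*)$ equals $T$ on $U$.*

**Proof:** Let $(x,x^*)\in A$ with $x\in U$. Choose a closed convex $K\subset U$ whose interior contains $x$ and a point of $\operatorname{Dom}T$. The pair $(x,x^*)$ is monotonically related to the maximal monotone operator $T+N_K$. Thus $x^*\in Tx+N_Kx=Tx$. ■

By a *sum* we mean any rule assigning an operator $A\oplus B$ to each pair of maximal monotone operators in $X$. It is *local* if $A\oplus B=A'\oplus B'$ on every open set on which $A=A'$ and $B=B'$.

**Proposition 2.4** *The variational sum is local, and $\operatorname{Dom}(A+_vB)\subset\overline{\operatorname{Dom}A}\cap\overline{\operatorname{Dom}B}$.*

**Proof:** The inclusion follows by taking $\lambda_n\equiv0$ and then $\mu_n\equiv0$.

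Let $x^*\in(A+_vB)(x)$, and suppose $A=A'$ and $B=B'$ near $x$. Given $(\lambda_n,\mu_n)$, take $z_n\to x$, $a_n^*\in A_{\lambda_n}z_n$ and $b_n^*\in B_{\mu_n}z_n$ with $a_n^*+b_n^*\to x^*$. By Lemma 2.2, $z_n-\lambda_nJ^{-1}a_n^*\to x$. So (2.1) gives $a_n^*\in A'_{\lambda_n}z_n$ for large $n$, and likewise $b_n^*\in B'_{\mu_n}z_n$. Hence $x^*\in(A'+_vB')(x)$. ■

## 3 The concept of localized sum

A *weight* is a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$.

**Definition 3.1** *For a weight $\omega$ and maximal monotone operators $A,B$, put*
$$A^{\varepsilon,\omega}x=\{u\in X^*:\langle y-x,y^*-u\rangle\ge-\varepsilon\,\omega(\|y-x\|)\ \text{ for all }(y,y^*)\in A\},$$
$$(A+_\omega B)(x)=\bigcap_{\varepsilon>0}\overline{A^{\varepsilon,\omega}x+B^{\varepsilon,\omega}x}.$$
*For $\omega(r)=1+r$ we write $A^{[\varepsilon]}$ and $A+_{\rm loc}B$, and call the latter the localized sum.*

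The weight $\omega\equiv1$ gives the extended sum. The homogeneous tolerance $\varepsilon\|y-x\|$ has been used for other purposes by Lucchetti and Patrone [9] and by Verona and Verona [16].

The following lemma explains the role of linear growth.

**Lemma 3.2** *Let $A$ be maximal monotone.*

(a) *If $A^{\varepsilon,\omega}x\ne\emptyset$, then $x\in\overline{\operatorname{Dom}A}$.*

(b) *Let $x\in\overline{\operatorname{Dom}A}$ and $r,\varepsilon>0$. Suppose that $\langle w-x,w^*-u\rangle\ge-\varepsilon$ for all $(w,w^*)\in A$ with $\|w-x\|<2r$. Then*
$$\langle y-x,y^*-u\rangle\ge-\varepsilon\max\{1,\|y-x\|/r\}\quad\text{for all }(y,y^*)\in A.$$

**Proof:** (a) Let $u\in A^{\varepsilon,\omega}x$ and $s_\lambda=\lambda\|A_\lambda x\|$. Testing with the pair $(x-\lambda J^{-1}A_\lambda x,A_\lambda x)\in A$ gives
$$s_\lambda^2\le\lambda\big(s_\lambda\|u\|+\varepsilon\omega(s_\lambda)\big).$$
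By Lemma 2.2, $s_\lambda$ stays bounded as $\lambda\downarrow0$. Therefore $\operatorname{dist}(x,\operatorname{Dom}A)\le s_\lambda\to0$.

(b) After translating the graph, we may assume $x=0$ and $u=0$. Let $(y,y^*)\in A$ with $\|y\|>r$, and put
$$\theta=r/\|y\|,\qquad w^*=A_\lambda(\theta y),\qquad w=\theta y-\lambda J^{-1}w^*.$$
By convexity $\theta y\in\overline{\operatorname{Dom}A}$, so Lemma 2.2 gives $\|w\|<2r$ for small $\lambda>0$. Monotonicity yields
$$0\le\langle y-w,y^*-w^*\rangle\le(1-\theta)\langle y,y^*-w^*\rangle+\tfrac\lambda4\|y^*\|^2.$$
Consequently
$$-\varepsilon\le\langle w,w^*\rangle\le\theta\langle y,w^*\rangle\le\theta\langle y,y^*\rangle+\frac{\theta\lambda\|y^*\|^2}{4(1-\theta)}.$$
Now let $\lambda\downarrow0$. ■

In particular, if two maximal monotone operators $A,A'$ agree on the open ball with centre $x$ and radius $2r\le2$, then
$$A^{\varepsilon,\omega}x\subset (A')^{[c\varepsilon]}x\quad\text{for all }\varepsilon>0,\qquad\text{where } c=\omega(2r)/r.\tag{3.1}$$

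**Theorem 3.3** *Let $A,B$ be maximal monotone operators in the reflexive space $X$.*

(1) *For every weight $\omega$,*
$$A+_{\rm ext}B\subset A+_\omega B\subset A+_{\rm loc}B\subset A+_vB.$$

(2) *The localized sum is local, and it equals the extended sum when both domains are bounded. No other sum has these two properties.*

(3) $(A+J)+_{\rm ext}(B+J)=(A+_{\rm loc}B)+2J$.

**Proof:** (1) The first inclusion holds because $\omega\ge1$. The second follows from (3.1) with $A'=A$. For the third we use a resolvent equation, as in [1, 12, 6].

Let $x^*\in(A+_{\rm loc}B)(x)$, and let $\lambda,\mu\ge0$ with $\lambda+\mu>0$. Since $A_\lambda+B_\mu$ is maximal, there are $z\in X$, $a^*\in A_\lambda z$ and $b^*\in B_\mu z$ with
$$a^*+b^*+J(z-x)=x^*.$$
It suffices to show that $\rho:=\|z-x\|=\|a^*+b^*-x^*\|$ tends to zero with $(\lambda,\mu)$.

Fix $\varepsilon>0$ and choose $u\in A^{[\varepsilon]}x$, $v\in B^{[\varepsilon]}x$ with $\|u+v-x^*\|\le\varepsilon$. Testing $u$ with $(z-\lambda J^{-1}a^*,a^*)\in A$ gives
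$$\begin{aligned}\langle z-x,a^*-u\rangle&\ge-\varepsilon(1+\rho)+\lambda\|a^*\|^2-\lambda\|a^*\|(\|u\|+\varepsilon)\\&\ge-\varepsilon(1+\rho)-\tfrac\lambda4(\|u\|+\varepsilon)^2.\end{aligned}$$
Adding the corresponding inequality for $B$, we obtain
$$\rho^2\le3\varepsilon\rho+2\varepsilon+\tfrac\lambda4(\|u\|+\varepsilon)^2+\tfrac\mu4(\|v\|+\varepsilon)^2.$$
Let first $(\lambda,\mu)\to0$ and then $\varepsilon\to0$.

(2) Locality follows from (3.1). When both domains are bounded, the factor $1+\|y-x\|$ is bounded on them for fixed $x$, so it does not affect the sum.

For uniqueness, take a closed ball $K$ whose interior contains a given point $x$ and meets both domains. Any sum with the two properties takes at $x$ the value $\big((A+N_K)+_{\rm ext}(B+N_K)\big)(x)$.

(3) Let $u\in A^{[\varepsilon]}x$ and $(y,y^*)\in A$, and put $d=\|y\|-\|x\|$. We have $\langle y-x,Jy-Jx\rangle\ge d^2$ and $\|y-x\|\le d+2\|x\|$. Hence
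$$\langle y-x,y^*+Jy-u-Jx\rangle\ge-\varepsilon(1+2\|x\|)-\varepsilon^2/4.$$
Together with the same estimate for $B$, this proves the inclusion $\supset$.

Conversely, given $\varepsilon>0$, choose $r\in(0,1]$ such that $\|Jw-Jx\|\le\varepsilon$ for $\|w-x\|<2r$. If $u\in(A+J)^{r\varepsilon}x$, then $\langle w-x,w^*-(u-Jx)\rangle\ge-3r\varepsilon$ for these $w$ and all $w^*\in Aw$. Lemma 3.2 gives $u-Jx\in A^{[3\varepsilon]}x$. The same applies to $B$, which proves $\subset$. ■

Combining Theorem 2.1 with locality gives the following.

**Corollary 3.4** *Let $f,g$ be as in Theorem 2.1. If the maximal monotone operators $A,B$ agree with $\partial f,\partial g$ on an open set $U$, then $A+_{\rm loc}B=A+_vB=\partial(f+g)$ on $U$.*

## 4 Optimality of the linear tolerance

We first prove the lower bound on the growth of the weight.

**Theorem 4.1** *Let $\omega$ be a weight.*

(1) *If $\inf_{r>0}\omega(r)/r>0$, then $+_\omega$ is the localized sum, in every reflexive space.*

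(2) *Suppose $\inf_{r>0}\omega(r)/r=0$, and let $B=N_{\mathbf R\times\{0\}}$ in the Euclidean plane. There is a maximal monotone operator $A$ such that*
$$A+_{\rm loc}B=A+_vB=B,$$
*while $A+_\omega B=A+B$ is the restriction of $B$ to $(-\infty,0]\times\{0\}$. The sum $+_\omega$ is not local in the plane.*

**Proof:** (1) Here $1+r\le C\omega(r)$ for some $C$, so $A+_{\rm loc}B\subset A+_\omega B$. Theorem 3.3 gives the converse.

(2) Choose $r_n$ with $\omega(r_n)\le4^{-n}r_n$ for $n\ge1$; then $r_n\ge4^n$. With $s_+=\max\{s,0\}$, put
$$\varphi(s)=\sum_{n\ge1}2^{-n}\min\{s_+,r_n\}.$$
This function is continuous and nondecreasing, vanishes for $s\le0$, and satisfies
$$\lim_{s\to\infty}\varphi(s)/s=0,\qquad\varphi(r_n/2)\ge2^{n-1}\omega(r_n).\tag{4.1}$$
For $p=(t,y)$ with $y>0$ define
$$Gp=\varphi(t/y)\,(y,-t).$$
Then $\langle p,Gp\rangle=0$. Writing $p'=(t',y')$, $s=t/y$ and $s'=t'/y'$, we get
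$$\langle p-p',Gp-Gp'\rangle=yy'(s-s')\big(\varphi(s)-\varphi(s')\big)\ge0.$$
Moreover, for $x=(\xi,0)$ and $u=(\sigma,-m)$,
$$\langle p-x,Gp-u\rangle=my-\xi\,y\,\varphi(t/y)-\sigma(t-\xi).\tag{4.2}$$
So the graph of $G$, together with the pairs $((\xi,0),(0,-m))$ for $\xi\le0\le m$, is monotone. Let $A$ be a maximal monotone extension of this set.

Letting $m\to\infty$ shows that $\operatorname{Dom}A\subset\{y\ge0\}$. Since $G$ is continuous, $A=G$ on $\{y>0\}$. If $((\xi,0),(\sigma,-m))\in A$, then letting $y\downarrow0$ in (4.2) gives $\sigma(t-\xi)\le0$ for all $t$, so $\sigma=0$. Thus all values of $A$ on the horizontal axis are vertical vectors.

Let $x=(\xi,0)$. If $\xi\le0$, then $(A+B)x=Bx$. Suppose $\xi>0$ and let $\delta>0$. By (4.1) there is $m$ with $\xi\varphi(s)\le m+\delta s_+$ for all $s$. For $u=(0,-m)$, the expression (4.2) is at least
$$-\delta t_+\ge-\delta(\xi+\|p-x\|).$$
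For pairs $(p,p^*)\in A$ with $p$ on the axis, $\langle p-x,p^*-u\rangle=0$. Hence $u\in A^{[\delta(1+\xi)]}x$, and $u+Bx=Bx$. We have shown that $B\subset A+_{\rm loc}B\subset A+_vB$. Equality holds because $B$ is maximal and $A+_vB$ is monotone.

Now suppose $\xi>0$ and $(\sigma,-m)\in A^{\varepsilon,\omega}x$. The two points $p=(\xi\pm r_n/2,1)$ lie within distance $r_n$ of $x$. Adding the two inequalities obtained from (4.2) eliminates $\sigma$ and gives
$$\xi\,\varphi(r_n/2)\le2m+2\varepsilon\,\omega(r_n).$$
For large $n$ this contradicts (4.1). Thus $A^{\varepsilon,\omega}x=\emptyset$ for every $\varepsilon$. Since $A+B\subset A+_\omega B\subset B$, the description of $A+_\omega B$ follows.

Finally, $+_\omega$ agrees with the extended sum for bounded domains. If it were local, Theorem 3.3(2) would make it equal to $+_{\rm loc}$. ■

**Remark 4.2** Take $\omega\equiv1$. The graph of $A+_{\rm ext}B$ is then a closed convex set on which the duality product vanishes, so it is represented, in the sense of [6], by its indicator function. Hence neither graph closure nor representable closure recovers $A+_{\rm loc}B$. Also, by Theorem 3.3(3), $(A+I)+_{\rm ext}(B+I)=B+2I$ is maximal although $A+_{\rm ext}B$ is not.

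One could try to go further with a tolerance $\varepsilon\,\omega(\|y-x\|)\,\psi(\|y^*-u\|)$, where $\psi$ is a second weight. A bounded $\psi$ does not change the sum. An unbounded one breaks the comparison theorem, however slowly it grows.

**Proposition 4.3** *Let $\omega,\psi$ be weights with $\psi$ unbounded. There are two normal cone operators in $\mathbf R^3$, with intersecting domains, whose sum for this tolerance is not contained in their variational sum.*

**Proof:** The cone $K=\{(a,b,c):a,c\ge0,\ b^2\le2ac\}$ has polar $-K$. Let $x=(1,0,0)$, $A=N_K$ and $B=N_{\mathbf Rx}$. By Theorem 2.1, $(A+_vB)(x)=x^\perp$.

Put $u_n=-(1,n,n^2/2)\in-K$. If $(y,y^*)\in A$, then $y^*=-(a,b,c)$ with $(a,b,c)\in K$, and $\langle y,y^*\rangle=0\ge\langle y,u_n\rangle$. Hence
$$\langle y-x,y^*-u_n\rangle\ge a-1\ge-1.$$
Given $\varepsilon>0$, choose $s$ with $\varepsilon\psi(s)\ge1$. The required inequality then holds whenever $\|y^*-u_n\|\ge s$. If $\|y^*-u_n\|<s$ and $n$ is large, it also holds, because
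$$a\ge\frac{(n-s)^2}{n^2+2s}\ge1-\varepsilon.$$
So for large $n$ the vector $u_n$ belongs to the modified enlargement of $A$ at $x$. Since $(0,n,n^2/2)\in Bx$, the modified sum at $x$ contains $-x$, which is not in $x^\perp$. ■

Thus, among all sums given by these product tolerances, the localized sum is the largest one that is always contained in the variational sum. It is also the only one that has this property and is always local.

## 5 Convex functions and distant changes of their subdifferentials

We now show that Corollary 3.4 fails for the extended sum, with any prescribed closed set surviving. To control the enlargements of a maximal extension, write $\pi(x,x^*)=\langle x,x^*\rangle$ and recall the Fitzpatrick function [3],
$$F_A(z)=\pi(z)-\inf_{z'\in A}\pi(z-z').$$
Martínez-Legaz and Svaiter [10] proved that, in a reflexive space, every minimal element of the family of convex functions majorizing $\pi$ is $F_A$ for some maximal monotone $A$.

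**Lemma 5.1** *Let $\emptyset\ne S\subset X\times X^*$ and $e:S\to[0,\infty)$ satisfy $\pi(z-z')\ge-e(z)-e(z')$ for all $z,z'\in S$. Then there is a maximal monotone $A$ such that $x^*\in A^{e(z)}x$ for every $z=(x,x^*)\in S$. In particular, $z\in A$ when $e(z)=0$.*

**Proof:** For a convex combination $z=\sum\alpha_iz_i$ of points of $S$,
$$\sum_i\alpha_i\pi(z_i)-\pi(z)=\sum_{i<j}\alpha_i\alpha_j\pi(z_i-z_j)\ge-\sum_i\alpha_ie(z_i).$$
So the convex hull of the function equal to $\pi+e$ on $S$ and to $+\infty$ elsewhere majorizes $\pi$. By Zorn's lemma it lies above a minimal convex majorant of $\pi$, which is some $F_A$. The inequality $F_A\le\pi+e$ on $S$ is the assertion. ■

On the Euclidean space $\mathbf R\times\mathbf R^n\times\mathbf R$, $n\ge0$, let
$$f(t,\xi,y)=\tfrac12\|\xi\|^2-2\sqrt y\quad\text{for }y\ge0,$$
and $f=+\infty$ for $y<0$. Let $g$ be the indicator function of $\{0\}\times\mathbf R^n\times\{0\}$. Theorem 2.1 applies to this pair, and $\partial(f+g)(0,\xi,0)=\mathbf R\times\{\xi\}\times\mathbf R$.

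**Theorem 5.2** *For every closed set $E\subset\mathbf R^n$, possibly empty, there is a maximal monotone operator $A$, equal to $\partial f$ on the slab $\{|t|<1\}$, such that $A+_v\partial g=\partial(f+g)$, while $A+_{\rm ext}\partial g$ is the restriction of $\partial(f+g)$ to $\{0\}\times E\times\{0\}$.*

**Proof:** Put $d(\xi)=\min\{1,\operatorname{dist}(\xi,E)\}$, with $d\equiv1$ if $E=\emptyset$. Let $(\xi_i)$ have every point of $\mathbf R^n$ as a cluster point. Put $y_i=1/i$ and $t_i=m_iy_i-d(\xi_i)^2$, where the increasing sequence $m_i\ge i$ is chosen below. Note that $t_i\ge0$. Consider three families of pairs:
$$\begin{aligned}
S_1&:\ \big((t,\xi,y),(0,\xi,-1/\sqrt y)\big),&&|t|<1,\ \xi\in\mathbf R^n,\ y>0;\\
S_2&:\ \big((\pm t_i,\xi_i,y_i),(\pm1,\xi_i,-m_i)\big),&&i\ge1,\text{ with equal signs};\\
S_3&:\ \big((0,\xi,0),(0,\xi,-k)\big),&&\xi\in E,\ k\ge1.
\end{aligned}$$
Set $e=0$ on $S_1\cup S_2$ and $e=1/(4k)$ on $S_3$. We check the hypothesis of Lemma 5.1.

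The family $S_1$ is the graph of $\partial f$ over the slab, and $S_3$ is clearly monotone. The family $S_2$ is monotone because $t_i\ge0$ and both $y_i$ and $-m_i$ decrease with $i$.

For a pair from $S_1$ and a pair from $S_2$, the product $\pi(z-z')$ is at least
$$-2+m_iy+y_i/\sqrt y-\sqrt y.$$
This is nonnegative for $y\le y_i^2/9$. We choose $m_i$ so large that it is also nonnegative for $y\ge y_i^2/9$.

Between $S_1$ and $S_3$ the product is at least $ky-\sqrt y\ge-1/(4k)$.

Finally, between a pair of $S_2$ and an arbitrary pair $\big((0,\xi,0),(\sigma,\eta,-k)\big)$, the product equals
$$\mp t_i\sigma+\langle\xi_i-\xi,\xi_i-\eta\rangle-d(\xi_i)^2+ky_i.\tag{5.1}$$
On $S_3$ this is nonnegative, since $\|\xi_i-\xi\|\ge d(\xi_i)$ for $\xi\in E$.

Let $A$ be given by Lemma 5.1. By Lemma 2.3 it equals $\partial f$ on the slab. Proposition 2.4, Theorem 3.3 and Corollary 3.4 give
$$A+_{\rm ext}\partial g\subset A+_v\partial g=\partial(f+g).$$
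If $\xi\in E$, then $(0,\xi,-k)\in A^{1/(4k)}(0,\xi,0)$ for all $k\ge1$. Adding $\partial g(0,\xi,0)=\mathbf R\times\{0\}\times\mathbf R$ shows that the extended sum contains all of $\partial(f+g)(0,\xi,0)$.

Conversely, let $(\sigma,\eta,-k)\in A^\varepsilon(0,\xi,0)$. Average (5.1) over the two signs and pass to a subsequence with $\xi_i\to\xi$. This gives $d(\xi)^2\le\varepsilon$. Hence the extended sum is empty at $(0,\xi,0)$ when $\xi\notin E$. ■

## 6 Self-adjoint operators and the essential spectrum

Let $L\ge0$ be a self-adjoint operator in a real Hilbert space $H$. Put
$$V=\operatorname{Dom}L^{1/2},\qquad a(v,w)=\langle L^{1/2}v,L^{1/2}w\rangle,\qquad |v|^2=a(v,v),\qquad\|v\|_V^2=\|v\|^2+|v|^2.$$
Then $L$ is the subdifferential of $\frac12|\cdot|^2$, extended by $+\infty$ outside $V$, and $\operatorname{Dom}L$ is dense in $V$.

We recall Weyl's alternative (see [11]). If $0\notin\sigma_{\rm ess}(L)$, then $\ker L$ is finite-dimensional and $\|v-Pv\|_V\le C|v|$ on $V$, where $P$ is the orthogonal projection onto $\ker L$. If $0\in\sigma_{\rm ess}(L)$, there is a *Weyl sequence*: a weakly null sequence of unit vectors in $\operatorname{Dom}L$ whose images under $L$ tend to zero in norm.

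Call $L$ *stable* if, for every open set $U$ and all maximal monotone $A,B$ with $A=L$ on $U$, one has $A+_{\rm ext}B=L+_{\rm ext}B$ on $U$. The following lemma is the source of instability.

**Lemma 6.1** *Let $0\in\sigma_{\rm ess}(L)$, $R>0$ and $\kappa\in V$. Let $(k_n)$ and $(d_i)$ be sequences in $\operatorname{Dom}L\cap\mathbb B$ with $\langle\kappa,Lk_n\rangle\to+\infty$. Then there are indices $n_1<n_2<\cdots$ and a maximal monotone $A$, equal to $L$ on $\{\|x\|<R\}$, such that*
$$\inf_i\,\langle x,L(d_i+k_{n_i})\rangle=-\infty\quad\Longrightarrow\quad A^\varepsilon x=\emptyset\ \text{ for all }\varepsilon>0.$$

**Proof:** Put $\Gamma=2R+1+|\kappa|^2/4$. We construct inductively the pairs $(p_i^\pm,q_i^\pm)$ given by
$$p_i^\pm=\kappa+y_i\pm t_ie_i,\qquad q_i^\pm=-Ly_i\pm e_i,$$
where $y_i=d_i+k_{n_i}$, $t_i=\Gamma+|y_i|^2+\langle\kappa,Ly_i\rangle$, and $e_i$ is a term of a Weyl sequence. Note that $p_i^\pm-\kappa\in\operatorname{Dom}L$, that $\|y_i\|\le2$, and that
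$$\langle p_i^\pm,q_i^\pm\rangle=\Gamma\pm\langle e_i,\kappa+y_i-t_iLy_i\rangle.\tag{6.1}$$

At step $i$, let $(p,q)$ range over the finitely many earlier pairs. First choose $n_i$, larger than the earlier indices, so that $\langle\kappa,Ly_i\rangle\ge0$ and
$$\langle\kappa,Ly_i\rangle\ge2+(\|\kappa\|+2)\|q\|+2\|L(p-\kappa)\|\tag{6.2}$$
for all these pairs. This fixes $t_i>0$. Then choose $e_i$ so far along the Weyl sequence that the numbers
$$|\langle e_i,\kappa+y_i-t_iLy_i\rangle|,\qquad t_i\|Le_i\|,\qquad t_i|\langle e_i,q\rangle|,\qquad|\langle e_i,p\rangle|$$
are all at most $1$. In particular $\langle p_i^\pm,q_i^\pm\rangle\ge\Gamma-1\ge0$.

The two new pairs are monotonically related, since $\langle p_i^+-p_i^-,q_i^+-q_i^-\rangle=4t_i$. For an earlier pair we have
$$\langle p_i^\pm,q\rangle\le(\|\kappa\|+2)\|q\|+1,\qquad\langle p,q_i^\pm\rangle\le-\langle\kappa,Ly_i\rangle+2\|L(p-\kappa)\|+1.$$
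By (6.2) these two cross terms have nonpositive sum, so $\langle p_i^\pm-p,q_i^\pm-q\rangle\ge0$. For $w\in\operatorname{Dom}L$ with $\|w\|<R$,
$$\begin{aligned}\langle p_i^\pm-w,q_i^\pm-Lw\rangle&=\langle p_i^\pm,q_i^\pm\rangle+|w|^2-a(\kappa,w)\mp\langle w,e_i+t_iLe_i\rangle\\&\ge\Gamma-1-|\kappa|^2/4-2R=0.\end{aligned}$$

Thus the constructed pairs, together with the graph of $L$ over the open ball, form a monotone set. Let $A$ be a maximal monotone extension. By Lemma 2.3, $A=L$ on the ball.

If $u\in A^\varepsilon x$, test it with $(p_i^\pm,q_i^\pm)$ and average over the signs. By (6.1),
$$\Gamma+\langle x,Ly_i\rangle-\langle\kappa+y_i-x,u\rangle\ge-\varepsilon.$$
Since $\|y_i\|\le2$, the sequence $\langle x,Ly_i\rangle$ is bounded below. ■

**Theorem 6.2** *A nonnegative self-adjoint operator $L$ is stable if and only if $L$ is bounded or $0\notin\sigma_{\rm ess}(L)$.*

*If it is not stable, then for every open ball $U$ centred at $0$ there are a segment $K=[0,x_0]\subset U$, $x_0\ne0$, and a maximal monotone $A$ equal to $L$ on $U$, such that*
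$$\operatorname{Dom}(L+_{\rm ext}N_K)=K,\qquad\operatorname{Dom}(A+_{\rm ext}N_K)=\{0\}.$$

**Proof:** Suppose first that $L$ is unbounded and $0\in\sigma_{\rm ess}(L)$. Choose $x_0\in U\cap V$ outside $\operatorname{Dom}L$. Since $L=L^*$, there are $k_n\in\operatorname{Dom}L\cap\mathbb B$ with $\langle x_0,Lk_n\rangle\to-\infty$. Lemma 6.1, with $\kappa=-x_0$ and $d_i=0$, gives an operator $A$ with $A^\varepsilon(sx_0)=\emptyset$ for all $s,\varepsilon>0$. So $A+_{\rm ext}N_K$ has domain $\{0\}$. By Theorem 2.1, $L+_{\rm ext}N_K$ is the subdifferential of a quadratic function restricted to $K$, and its domain is $K$.

For the converse, let $A=L$ on an open set $U$ and fix $x\in U$. It suffices to show that for each $\varepsilon>0$ there is $\delta>0$ with
$$A^\delta x\subset L^\varepsilon x+\varepsilon\mathbb B\qquad\text{and}\qquad L^\delta x\subset A^\varepsilon x+\varepsilon\mathbb B.\tag{6.3}$$

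*Step 1: the first inclusion.* Let $u\in A^\delta x$. By (3.1), the convex function $y\mapsto\langle y-x,Ly-u\rangle$ on $\operatorname{Dom}L$ majorizes the continuous concave function $-c\delta(1+\|y-x\|)$. The Hahn–Banach theorem gives an affine function $\beta+\langle y-x,w\rangle$ between them. Necessarily $\beta\ge-c\delta$ and $\|w\|\le c\delta$, and then $u+w\in L^{c\delta}x$.

*Step 2: the enlargement of $L$.* We shall use twice the following fact: if $y\in H$ and $w\mapsto\langle y,Lw\rangle$ is bounded above on the intersection of $\operatorname{Dom}L$ with a ball of $V$, then $y\in V$. Indeed, $w\mapsto\langle y,(I+L)w\rangle$ is then continuous for $\|\cdot\|_V$. It therefore equals $\langle y',(I+L)w\rangle$ for some $y'\in V$, and $I+L$ is onto.

Let $u\in L^\delta x$. The fact gives $x\in V$. Put $\ell(h)=\langle h,u\rangle-a(h,x)$. By density, $\ell(h)\le|h|^2+\delta$ for all $h\in V$. Scaling $h$ yields
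$$\ell(h)\le2\sqrt\delta\,|h|\qquad(h\in V).\tag{6.4}$$
If $L$ is bounded, this gives $\|u-Lx\|\le2\sqrt{\delta\|L\|}$. Since $Lx\in Ax$, (6.3) follows. It remains to treat the case $0\notin\sigma_{\rm ess}(L)$ and $x\in V$.

*Step 3: an estimate on the whole graph of $A$.* Choose $r\in(0,1]$ with $x+r\mathbb B\subset U$. Any $(y,y^*)\in A$ is monotonically related to the graph of $L$ over $U$, so $y\in V$ by the fact in Step 2. Associate with this pair
$$h=y-x,\quad\Phi=\langle\cdot,y^*\rangle-a(\cdot,x),\quad\Psi=\Phi+a(\cdot,h),\quad q=\Phi(h),\quad Q=1+q,\quad\tau=Py^*.$$
Here $\Phi,\Psi\in V^*$, and both equal $\langle\cdot,\tau\rangle$ on $\ker L$. Monotonicity against $(x+v,L(x+v))$, followed by density, gives
$$\Psi(v)\le q+|v|^2\qquad\text{for }\|v\|_V\le r.$$
Hence $q\ge0$ and $\|\tau\|\le\|\Psi\|_{V^*}\le Q/r$.

We claim that there are $\sigma\in H$ and $C_0>0$, independent of the pair, such that
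$$|h|\le\langle h,\sigma\rangle+C_0Q.\tag{6.5}$$
All constants below are likewise independent of the pair. Since $\ker L$ is finite-dimensional, we can fix pairs of $A$, with data $h_j,\Phi_j,q_j,\tau_j$ for $1\le j\le m$, such that the $\tau_j$ form a basis of the span of all possible $\tau$. The case $m=0$ is allowed. Expanding $\tau$ in this basis, we find
$$|h|^2\le\Psi(h)=\langle h,\tau\rangle+\Psi(h-Ph)\le CQ\Big(\sum_j|\langle h,\tau_j\rangle|+|h|\Big).\tag{6.6}$$
Monotonicity of $A$ means $(\Phi-\Phi_j)(h-h_j)\ge0$, that is,
$$\Phi_j(h)\le q+q_j-\Psi(h_j)+a(h_j,h).$$
Therefore
$$\langle h,\tau_j\rangle=\Phi_j(h)-\Phi_j(h-Ph)\le C'(Q+|h|),$$
and so $|\langle h,\tau_j\rangle|\le2C'(Q+|h|)-\langle h,\tau_j\rangle$. With $\sigma=-\sum_j\tau_j$, (6.6) gives
$$\frac{|h|^2}{CQ}\le\langle h,\sigma\rangle+C''(Q+|h|).$$
The left side is at least $(C''+1)|h|-C(C''+1)^2Q/4$. This proves (6.5).

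*Step 4: the second inclusion.* Let $u\in L^\delta x$, where $\theta:=2\sqrt\delta\le1/C_0$. By (6.4) and (6.5), every $(y,y^*)\in A$ satisfies
$$\langle y-x,y^*-(u-\theta\sigma)\rangle=q-\ell(h)+\theta\langle h,\sigma\rangle\ge q-\theta C_0(1+q)\ge-\theta C_0.$$
Thus $u-\theta\sigma\in A^{\theta C_0}x$, and (6.3) holds for small $\delta$. ■

For example, the Dirichlet and Neumann Laplacians on a bounded Lipschitz domain are stable. On the whole space the opposite happens, for all potentials at once.

For $0\le W\in L^1_{\rm loc}(\mathbf R^d)$, let $B_W$ be the self-adjoint operator of multiplication by $W$ in $L^2(\mathbf R^d)$. Let $S_W$ be the Schrödinger operator associated with the form $\int(|\nabla u|^2+Wu^2)$. By Theorem 2.1, $S_W$ is both the extended and the variational sum of $-\Delta$ and $B_W$.

**Corollary 6.3** *Let $d\ge1$, $R>0$ and $U=\{u\in L^2(\mathbf R^d):\|u\|_2<R\}$. There is a maximal monotone operator $A$, equal to $-\Delta$ on $U$, such that for every $0\le W\in L^1_{\rm loc}(\mathbf R^d)$,*
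$$A+_{\rm ext}B_W=A+B_W\qquad\text{and}\qquad A+_{\rm loc}B_W=A+_vB_W=S_W\qquad\text{on }U.$$

**Proof:** Here $L=-\Delta$, $\operatorname{Dom}L=H^2$, $V=H^1$ and $0\in\sigma_{\rm ess}(L)$. Let $\Omega=(0,1)^d$. Choose $k_n\in C_c^\infty(\Omega)$ with $\|k_n\|_\infty\le1$ and $\|\nabla k_n\|_2\to\infty$. The functionals $a(\cdot,k_n)$ are unbounded in $V^*$. By the uniform boundedness principle, after passing to a subsequence there is $\kappa\in V$ with $\langle\kappa,Lk_n\rangle\to+\infty$. Let $(d_i)$ be dense in $H^2\cap\mathbb B$ for the graph norm, and take $A$ from Lemma 6.1.

The assertion about $S_W$ is Corollary 3.4. Let $u\in U$ and $u^*\in(A+_{\rm ext}B_W)(u)$. Then $u^*=S_Wu$. Hence $Wu=W^{1/2}(W^{1/2}u)\in L^1_{\rm loc}$, and $\Delta u=Wu-u^*$ in the sense of distributions. In particular,
$$|\langle u,Lk_n\rangle|\le\|\Delta u\|_{L^1(\Omega)}<\infty\quad\text{for all }n.$$
If $u\notin H^2$, then $\inf_i\langle u,Ld_i\rangle=-\infty$, and Lemma 6.1 gives $A^\varepsilon u=\emptyset$, a contradiction. So $u\in H^2$ and $Wu=u^*+\Delta u\in L^2$. This means that $u^*\in(A+B_W)u$. The reverse inclusion always holds. ■

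If $d\le3$, functions in $H^2$ are continuous. When $W$ is square integrable on no nonempty open set, the domain of the extended sum in Corollary 6.3 therefore meets $U$ only at the origin, whereas the domains of the localized and variational sums are dense in $U$.
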